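# Solving Consistent Factorized Systems with Nearly Optimal Data Access under Length-Squared Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang, Wu and Wang solve a system $WHy=c$, whose factors have full rank and inner dimension $k$, by interlaced Gauss–Seidel steps. Their error bound decays at a rate $1-\mu$ determined by the two factors, and every step reads a whole column. We show that for consistent systems the same rate can be reached while most sampled vectors are inspected in only about $\sqrt k$ entries. We assume exact arithmetic and prebuilt length-squared sampling tables, both for vectors and for entries within a vector. Our algorithm ends with an exact solution after $O(k^2+\sqrt k\,\mu^{-1}\log k)$ expected data accesses. For large $k$, with $\mu^{-1}$ at least a constant multiple of $k$ and at most the number of unknowns, this is optimal in the worst case up to a factor $O(\log^{5/2}k)$. In the same range, methods that read whole columns need $\Omega(k/\mu)$ accesses. A second algorithm, which is given $\mu$, treats inconsistent systems approximately. With fast matrix multiplication it solves consistent systems, with probability $0.9$, in $\widetilde O(k^{2.38}+k^{0.89}/\mu)$ operations.

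**Keywords:** Gauss–Seidel algorithm; Kaczmarz algorithm; matrix factorization; sublinear algorithms; query complexity

## 1. Introduction

Large data matrices of low rank are often stored as a product $V=WH$, where $W\in\mathbb C^{m\times k}$ and $H\in\mathbb C^{k\times n}$ have rank $k$, and $m$ and $n$ are far larger than $k$. A regression problem $Vy=c$ then splits into $Wx=c$ and $Hy=x$. Randomized iterations suit this setting because each step touches little of the data. Their speed is measured by

$$
\varrho_A=1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad \mu=1-\max(\varrho_W,\varrho_H)\le\frac1k .
$$

Chang, Wu and Wang [1] alternate Gauss–Seidel steps on the two factors. For consistent systems, their Theorem 1 states that

$$
\mathbb E\|Hy_t-Hy_{\rm opt}\|^2\le \varrho_H^t\|Hy_0-Hy_{\rm opt}\|^2+\Big(\sum_{g=0}^{t-1}\varrho_W^g\varrho_H^{t-g}\Big)\|x_0-x_{\rm opt}\|^2. \tag{1}
$$

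Each of their iterations reads at least $m+k$ entries. Interlacing goes back to Ma, Needell and Ramdas [2], whose Kaczmarz version reads $k+n$ entries per iteration; see also Du [3]. The cheapest combination of known steps uses rows of $W$ [4] and columns of $H$ [5]. It reads $2k$ entries per iteration, hence about $k/\mu$ entries per constant-factor error reduction.

For dense factors with $m,n\ge1/\mu$, we know of no better bound than $k/\mu$. Acceleration [6] replaces $1/\mu$ iterations by $\sqrt{m/\mu}$ or $\sqrt{n/\mu}$, which is no gain in this range. Input-sparsity sketching [7] reads all the data. Quantum-inspired solvers [8,9] sample single entries in the model of Frieze, Kannan and Vempala [10], but their dimension-free bounds grow at least like $\mu^{-2}\ge k/\mu$.

We work in that same model, in exact arithmetic, and prove the following.

- For consistent systems, Algorithm 1 satisfies (1) with the sum replaced by $\varrho_W^t$ (Theorem 1). Its first $t$ iterations use $O(k^2+t\sqrt k\log k)$ expected accesses. It reaches an exact solution after $O(k^2+\sqrt k\,\mu^{-1}\log k)$ expected accesses (Theorem 3).
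- For large $k$ and $Ck\le1/\mu\le n$, every algorithm needs $\Omega(k^2+\sqrt k\,\mu^{-1}\log^{-3/2}k)$ accesses in the worst case, even for a small constant relative error. Reading whole columns of $H$ costs $\Omega(k/\mu)$ (Theorem 4).
- Given $\mu$, Algorithm 2 finds a $(1+\epsilon)$-approximate least-squares solution with probability $0.9$, using $\widetilde O((k^2+\sqrt k/\mu)/\epsilon)$ accesses (Theorems 2 and 3). A second implementation takes $\widetilde O((k^{2.38}+k^{0.89}/\mu)/\epsilon)$ operations in total (Theorem 5).

For example, when $1/\mu=k^2$, the number of accesses drops from about $k^3$ to $O(k^{5/2}\log k)$.

Several ingredients come from earlier work.

- Krishnamurthy and Singh [11] test a column on a few entries and read it fully only if it lies outside the current span. Their test needs more entries than the dimension of that span.
- Inner-product estimation by length-squared sampling is used in [12].
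- The $\sqrt k$ scale for estimating a bounded quadratic form comes from the Forrelation problem of Aaronson and Ambainis [13]; see also [14]. Our hard distribution and Lemma 5 adapt their Gaussian lower bound.
- The projector recursion is that of adaptive sampling [15,16]. Orthogonalizing Kaczmarz directions is also known [17].
- Algorithm 2 uses the halving of a ridge parameter [18] and leverage-score regression [19]. Leverage sampling by rejection from length-squared samples appears in [20].

Our contribution is the multiscale screening of sampled vectors, which gives the access and time bounds above, together with the nearly matching lower bound for linear systems.

Section 2 fixes the problem and the access model, and Section 3 gives the algorithms. Convergence is studied in Section 4 and complexity in Section 5. Section 6 concludes.

## 2. Solving Linear Regression Using Factorized Matrices and Sampled Entries

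### 2.1. Linear Regression in Factorized Form

Throughout, $2\le k<\min(m,n)$ and both factors have rank $k$. Put $x_{\rm opt}=W^\dagger c$. Since $H$ is onto, the least-squares solutions $y_{\rm opt}$ of $Vy=c$ are exactly the solutions of $Hy=x_{\rm opt}$. The system is consistent if and only if $Wx_{\rm opt}=c$.

We write $A_{(i,)}$ and $A_{(,j)}$ for rows and columns, and $\|\cdot\|$ for the Euclidean and spectral norms. The letter $C$ denotes sufficiently large absolute constants. The notation $\widetilde O$ hides powers of $\log(k/(\mu\epsilon))$.

### 2.2. Length-Squared Access

Let $A$ be either $W^*$ or $H$, so that $A$ has $k$ rows. Each of the following counts as one *access*:

- (a) draw an index $j$ with probability $\|A_{(,j)}\|^2/\|A\|_F^2$;
- (b) given $j$, obtain $\|A_{(,j)}\|$;
- (c) given a nonzero column $j$, draw $i$ with probability $|A_{ij}|^2/\|A_{(,j)}\|^2$;
- (d) read one entry of $A$ or of $c$.

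Type (c) is an additional assumption compared with [1]. Like the norm tables in [1], the tables supporting these accesses take one pass over the factors to build. That pass is excluded from all counts. No tables are needed if the entries of each factor have equal modulus.

A *draw* from $A$ is the unit vector $a=A_{(,j)}/\|A_{(,j)}\|$ with $j$ chosen by (a). Drawing it does not read its entries. Its second moment is

$$
\Sigma=\mathbb E[aa^*]=\frac{AA^*}{\|A\|_F^2},\qquad (1-\varrho_A)I\preceq\Sigma\preceq I. \tag{2}
$$

A *probe* of $a$ is the vector $e_i/\overline{a_i}$, where $i$ is chosen with probability $|a_i|^2$. It costs $O(1)$ accesses. Its mean is $a$, and its second moment is $\sum_{a_i\ne0}e_ie_i^*\preceq I$. For a Hermitian matrix $M$, define

$$
Z_s(a,M)=\operatorname{Re}(u^*Mv),
$$

where $u$ and $v$ are independent averages of $s$ fresh probes each. This estimate of $a^*Ma$ uses $2s$ entries but $s^2$ pairs of entries, which is the source of the saving.

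## 3. Screened Random Iterative Approach for Linear Systems

### 3.1. Consistent Linear Systems

For each factor we keep the orthogonal projector onto the complement of the vectors accepted so far. A new draw is tested at increasing precision and is discarded as soon as it appears to lie in their span.

**Procedure Screen$(a,P)$**, for an orthogonal projector $P$ of rank $d\ge1$

1. Put $s_\ell=2^{\ell+8}\lceil\sqrt d\rceil$ and $L=\min\{\ell\ge0:s_\ell\ge k\}$.
2. Choose $\ell_0\in\{0,\dots,L\}$ with $\Pr[\ell_0\ge\ell]=2^{-\ell}$ for $0\le\ell\le L$.
3. For levels $\ell=\ell_0,\dots,L-1$: if $Z_{s_\ell}(a,P)<2^{-\ell-2}$, reject and stop.
4. At level $L$: read all of $a$, and accept if and only if $Pa\ne0$.

**Algorithm 1.** The screened Kaczmarz–Gauss–Seidel algorithm

*Input:* access to $W,H,c$, and the vectors $x_0$, $y_0$ and $Hy_0$ (for instance, all zero).

Set $P=Q=I_k$, $x=x_0$ and $J=\emptyset$. While $P\ne0$ or $Q\ne0$, perform the following iteration.

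1. Do twice, provided $P\neq0$: draw $a=W_{(i,)}^*/\|W_{(i,)}\|$ from $W^*$. If Screen$(a,P)$ accepts, put $q=Pa$ and update
$$
x\leftarrow x+\frac{c_i/\|W_{(i,)}\|-a^*x}{\|q\|^2}\,q,\qquad P\leftarrow P-\frac{qq^*}{\|q\|^2}.
$$
2. Do twice, provided $Q\ne0$: draw $a=H_{(,j)}/\|H_{(,j)}\|$ from $H$. If Screen$(a,Q)$ accepts, put $q=Qa$, add $j$ to $J$, and update $Q\leftarrow Q-qq^*/\|q\|^2$.

*Result after $t$ iterations:* the vector $y_t$ obtained by adding $H_J^\dagger(x-Hy_0)$ to the coordinates $J$ of $y_0$.

Here $H_J$ consists of the accepted columns, which have already been read. The result is thus a block Gauss–Seidel step, formed only when it is wanted. After termination all quantities stay fixed.

### 3.2. Inconsistent Linear Systems

When the equations conflict, $k$ independent rows no longer suffice. We then replace the projector by a regularized inverse and weight the retained rows. The algorithm is given $\mu$; any positive lower bound may replace $\mu$ in the algorithm and in its cost bounds.

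**Algorithm 2.** The screened least-squares algorithm

*Input:* access to $W,H,c$, the number $\mu$, and $\epsilon\in(0,1]$.

Put $K=\lceil C(\log(k/\mu)+1/\epsilon)\rceil$ and $R=\lceil\log_2(2/\mu)\rceil$. Separately for $A=W^*$ and $A=H$, set $S_0=0$ and do the following for $r=0,\dots,R$.

1. Put $M_r=(I+2^rS_r)^{-1}$.
2. Make $2^rK$ draws $a$ from $A$, each with an independent uniform $\xi\in(0,1]$.
3. Keep a draw if $\xi\le\theta:=a^*M_ra$, and give it the weight $w=1/(2^rK\theta)$.
4. Put $S_{r+1}=\sum_{\rm kept}w\,aa^*$.

*Result:* with sums over the draws kept in the last round for the respective factor,

$$
x=(S_{R+1}^{W})^{-1}\sum w\,a\,\frac{c_i}{\|W_{(i,)}\|},\qquad 
y=\sum \frac{w\,a^*(S_{R+1}^{H})^{-1}x}{\|H_{(,j)}\|}\,e_j .
$$

If either matrix is singular, return $y=0$. Section 5 shows how to carry out step 3 without reading most of the draws.

## 4. Convergence Studies

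Section 4.1 collects four lemmas. Theorem 1 for consistent systems and Theorem 2 for general systems follow in Section 4.2.

### 4.1. Auxiliary Lemmas

**Lemma 1.** *Let $0\preceq M\preceq I$. Let $u,v$ be independent random vectors with mean $b$ and covariance at most $\Gamma$. Then $\mathbb E[u^*Mv]=b^*Mb$ and*

$$
\mathbb E|u^*Mv-b^*Mb|^2\le2\|\Gamma\|\,b^*Mb+\operatorname{tr}(M\Gamma M\Gamma). \tag{3}
$$

*In particular, $Z_s(a,M)$ has mean $\theta=a^*Ma$ and variance at most $2\theta/s+\operatorname{rank}(M)/s^2$.*

**Proof.** Write $u=b+f$ and $v=b+g$. The error is $f^*Mb+b^*Mg+f^*Mg$. These three terms are centered and uncorrelated, since $f$ and $g$ are independent and centered.

Each of the first two has second moment at most $\|\Gamma\|\|Mb\|^2\le\|\Gamma\|\,b^*Mb$. The third has second moment $\operatorname{tr}(M\,\mathbb E[gg^*]\,M\,\mathbb E[ff^*])\le\operatorname{tr}(M\Gamma M\Gamma)$. For averages of probes, take $\Gamma=I/s$. □

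**Lemma 2.** *Fix a unit vector $a$ and an orthogonal projector $P$ of rank $d\ge1$. Let $p(a)$ be the probability that* Screen$(a,P)$ *accepts. Then $p(a)\ge\frac34\|Pa\|^2$, and the expected number of accesses is $O(\sqrt d\log k+k\,p(a))$.*

**Proof.** Put $\theta=\|Pa\|^2$. Define $\ell_*$ by $2^{-\ell_*-1}<\theta\le2^{-\ell_*}$, with $\ell_*=\infty$ if $\theta=0$.

Suppose $\theta>0$, and consider a level $\ell=\ell_*+i<L$ with $i\ge0$. Its threshold is below $\theta/2$, and $\theta s_\ell\ge2^{i+7}\sqrt d$. By Lemma 1 and Chebyshev's inequality, it rejects with probability at most

$$
\frac{8}{\theta s_\ell}+\frac{4d}{(\theta s_\ell)^2}\le2^{-i-4}+2^{-2i-12}.
$$

These bounds sum to less than $1/4$, and level $L$ does not reject. So once the procedure visits a level at least $\min(\ell_*,L)$, it accepts with probability at least $3/4$. It starts at such a level with probability $2^{-\min(\ell_*,L)}\ge\theta$. This proves the first claim.

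Now let $\theta\geq0$, and consider a level $\ell<L$ with $\ell\le\ell_*-3$. Then $\theta\le2^{-\ell-3}$, so this level is passed with probability at most

$$
4^{\ell+3}\Big(\frac{2^{-\ell-2}}{s_\ell}+\frac d{s_\ell^2}\Big)\le2^{-4}+2^{-10}<\frac14 .
$$

Given $\ell_0$, a level $\ell$ with $\ell_0\le\ell\le\min(\ell_*,L)$ is therefore visited with probability at most $4^{2-(\ell-\ell_0)}$. A visit costs $O(s_\ell)$ accesses. These levels together cost $O(s_{\ell_0})$ in conditional expectation, and

$$
\mathbb E\,s_{\ell_0}\le(L+1)s_0=O(\sqrt d\log k).
$$

All levels above $\ell_*$ together cost $O(k)$, because $\sum_{\ell<L}s_\ell<2k$. By the first part, the probability of visiting any of them is at most $\frac43p(a)$. □

**Lemma 3.** *Let $P^+$ result from $P$ by one screened draw from $A$, as in Algorithm 1. Then*

$$
\mathbb E[P^+\mid P]\preceq\Big(1-\tfrac34(1-\varrho_A)\Big)P .
$$

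*If $P$ has rank $d$, the draw is accepted with probability at least $\frac34(1-\varrho_A)d$.*

**Proof.** The case $P=0$ is trivial. Otherwise, Lemma 2 and (2) give

$$
P-\mathbb E[P^+\mid P]=\mathbb E\Big[p(a)\frac{Paa^*P}{\|Pa\|^2};\ Pa\ne0\Big]\succeq\tfrac34P\Sigma P\succeq\tfrac34(1-\varrho_A)P .
$$

Taking traces proves the second claim. □

**Lemma 4.** *In Algorithm 2, with probability at least $0.99$, both factors satisfy*

$$
\tfrac12(\Sigma+2^{-r}I)\preceq S_r+2^{-r}I\preceq\tfrac32(\Sigma+2^{-r}I)\qquad(0\le r\le R+1). \tag{4}
$$

**Proof.** The case $r=0$ follows from $0\preceq\Sigma\preceq I$. Condition on a history for which (4) holds at $r$.

Since $0<\theta\le1$, the matrix $S_{r+1}$ is a sum of independent positive semidefinite terms and has mean $\Sigma$. Put $B=\Sigma+2^{-r-1}I$. From $aa^*\preceq\theta M_r^{-1}$ we get

$$
w\,aa^*\preceq\frac{S_r+2^{-r}I}{K}\preceq\frac3KB .
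$$

Multiply each term by $B^{-1/2}$ on both sides and center it. The resulting matrices $Y_i$ satisfy $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le v$, with $b=v=3/K$. The matrix Bernstein inequality [21] states that

$$
\Pr\Big[\Big\|\sum Y_i\Big\|\ge z\Big]\le2k\exp\Big(\frac{-z^2}{2v+2bz/3}\Big).
$$

With $z=1/2$, relation (4) fails at $r+1$ with probability at most $2ke^{-K/28}$. A union bound over the $2(R+1)$ rounds finishes the proof. □

### 4.2. Convergence Analysis

**Theorem 1.** *Let $Vy=c$ be consistent. For every $t\ge0$, Algorithm 1 satisfies*

$$
\mathbb E\|Hy_t-Hy_{\rm opt}\|^2\le\varrho_H^t\|Hy_0-Hy_{\rm opt}\|^2+\varrho_W^t\|x_0-x_{\rm opt}\|^2. \tag{5}
$$

*Moreover, $\Pr[Vy_t\ne c]\le k(\varrho_W^t+\varrho_H^t)$, and $Vy_t=c$ at termination.*

**Proof.** Use the subscript $t$ for the state after $t$ iterations. For $0\le z\le1/2$ we have $(1-\frac34z)^2\le1-z$. Each iteration makes two draws per factor, so Lemma 3 gives

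$$
\mathbb EP_t\preceq\varrho_W^tI,\qquad\mathbb EQ_t\preceq\varrho_H^tI. \tag{6}
$$

Put $e=x_{\rm opt}-x_0$. We claim that $x_{\rm opt}-x=Pe$ throughout. This holds initially. By consistency, the numerator in the update of $x$ equals $a^*(x_{\rm opt}-x)=q^*e$. The new error is thus $(P-qq^*/\|q\|^2)e$, which proves the claim.

The matrix $I-Q_t$ projects onto the range of $H_J$. Hence $Hy_t=Hy_0+(I-Q_t)(x_t-Hy_0)$, that is,

$$
Hy_t-x_{\rm opt}=Q_t(Hy_0-x_{\rm opt})-(I-Q_t)P_te .
$$

The two terms are orthogonal, so

$$
\|Hy_t-x_{\rm opt}\|^2\le\|Q_t(Hy_0-x_{\rm opt})\|^2+\|P_te\|^2 .
$$

Taking expectations and using (6) proves (5). If $P_t=Q_t=0$, then $Vy_t=Wx_{\rm opt}=c$. Finally, $\Pr[P_t\ne0]\le\mathbb E\operatorname{tr}P_t\le k\varrho_W^t$, and likewise for $Q_t$. □

**Theorem 2.** *For any $c$, with probability at least $0.98$, relation (4) holds and the result of Algorithm 2 satisfies*

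$$
\|Vy-c\|^2\le(1+\epsilon)\|Vy_{\rm opt}-c\|^2. \tag{7}
$$

*For a consistent system, (7) means that $Vy=c$.*

**Proof.** Since $2^{-R}\le\mu/2$, relation (4) at $R+1$ gives $S_{R+1}\succeq\frac38\Sigma$ for both factors. The formula for $y$ then yields $Hy=x$.

Now take $A=W^*$, and put $\rho=c-Wx_{\rm opt}$. To a draw of row $i$ attach the number $z=\rho_i/\|W_{(i,)}\|$. Then

$$
\mathbb E[az]=\frac{W^*\rho}{\|W\|_F^2}=0,\qquad\mathbb E|z|^2\le\frac{\|\rho\|^2}{\|W\|_F^2}.
$$

We have $x-x_{\rm opt}=S_{R+1}^{-1}g$, where $g=\sum_{\rm kept}w\,az$.

Condition on a history before the last round for which (4) holds at $R$. Then $S_R+2^{-R}I\preceq\frac94\Sigma$, so $\theta\ge\frac49\,2^{-R}a^*\Sigma^{-1}a$. The draws contribute independent centered terms to $g$. Therefore

$$
\mathbb E\|\Sigma^{-1/2}g\|^2=\frac1{2^RK}\,\mathbb E\Big[\frac{a^*\Sigma^{-1}a}{\theta}|z|^2\Big]\le\frac{9\|\rho\|^2}{4K\|W\|_F^2}.
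$$

When $S_{R+1}\succeq\frac38\Sigma$, we have

$$
\|W(x-x_{\rm opt})\|^2\le\tfrac{64}9\|W\|_F^2\,\|\Sigma^{-1/2}g\|^2 .
$$

By Markov's inequality, the right side exceeds $\epsilon\|\rho\|^2$ with probability at most $16/(K\epsilon)\le0.01$. If $\rho=0$, it vanishes. Lemma 4 and the identity $\|Wx-c\|^2=\|W(x-x_{\rm opt})\|^2+\|\rho\|^2$ complete the proof. □

## 5. Complexity Analysis

We count accesses first, then arithmetic operations, and finally memory.

### 5.1. Access-Complexity Analysis

**Theorem 3.** *(i) Algorithm 1 uses $O(k^2+t\sqrt k\log k)$ expected accesses in its first $t$ iterations. It terminates almost surely, after*

$$
O\Big(k^2+\frac{\sqrt k\log k}{\mu}\Big)
$$

*expected accesses.*

*(ii) Algorithm 2 can be implemented so that, with probability at least $0.9$, it satisfies (7) and uses $\widetilde O((k^2+\sqrt k/\mu)/\epsilon)$ accesses.*

**Proof.** (i) Sum the bound of Lemma 2 over the draws. At most $2k$ draws are ever accepted, so the terms $k\,p(a)$ contribute $O(k^2)$ in expectation. This proves the first bound.

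By Lemma 3, the expected number of draws made while a projector has rank $d$ is at most $4/(3\mu d)$. Over the whole run, the other terms therefore contribute

$$
O\Big(\sum_{d=1}^k\frac{\sqrt d\log k}{\mu d}\Big)=O\Big(\frac{\sqrt k\log k}{\mu}\Big).
$$

(ii) The algorithm makes $N_{\rm tot}=O(K/\mu)$ draws. Put $\eta=1/(100N_{\rm tot})$. By a *filter* we mean a test which, for each fixed $(a,\xi)$ and with probability at least $1-\eta$, passes if $\theta\ge\xi$ and rejects if $\theta\le\xi/4$.

We discard the rejected draws. We read the others fully and apply step 3 to them exactly. With probability at least $0.99$ no filter errs, and then Algorithm 2 is reproduced.

If no filter errs, only draws with $\xi<4\theta$ pass. Under (4), the expected number of such draws in round $r$ is at most

$$
4\cdot2^rK\operatorname{tr}(M_r\Sigma)=4K\operatorname{tr}\big((S_r+2^{-r}I)^{-1}\Sigma\big)\le8Kk. \tag{8}
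$$

To build a filter, put $s=\lceil64\sqrt k/\xi\rceil$. If $s\ge k$, read $a$ and decide exactly. Otherwise compare $Z_s(a,M_r)$ with $\xi/2$. By Lemma 1 and Chebyshev's inequality, the comparison errs in either of the two relevant cases with probability at most

$$
\frac8{\xi s}+\frac{16k}{(\xi s)^2}<\frac14 .
$$

A majority vote over $O(\log(1/\eta))$ repetitions is thus a filter. Since $\mathbb E\min(k,s)=O(\sqrt k\log k)$, it uses $\widetilde O(\sqrt k)$ expected accesses per draw.

Up to the first round in which (4) fails or a filter errs, the expected total is $\widetilde O(K\sqrt k/\mu+Kk^2)$. Apply Markov's inequality with failure probability $0.05$, and combine with Theorem 2. □

We turn to the lower bound. Let $N$ be a power of two, and let $F$ be the orthogonal Walsh–Hadamard matrix of order $N$, whose entries are $\pm N^{-1/2}$. For $u\in\mathbb R^N$ put

$$
h^\pm(u)=\frac1{\sqrt2}\,(u,\ \pm Fu).
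$$

The maps $h^+$ and $h^-$ are isometries onto orthogonal subspaces of $\mathbb R^{2N}$. The next lemma adapts the argument of [13] to unit vectors and to accesses of type (c).

**Lemma 5.** *For every $\eta\in(0,1)$ there is $\alpha>0$ such that the following holds for all large $N$. Let $u$ be uniform on the unit sphere. For any randomized adaptive procedure making at most $s=\lfloor\alpha\sqrt N/\log^{3/2}N\rfloor$ accesses of types (c) and (d), the output laws on $h^+(u)$ and $h^-(u)$ are within total variation distance $\eta$.*

**Proof.** Fix either sign and write $h=h^\pm(u)$. We compare the output with one whose law does not depend on the sign.

*Step 1: removing accesses of type (c).* Put $\Lambda=8\log N$. For a unit vector $g$, the spherical cap bound gives $\Pr[N\langle g,u\rangle^2>\Lambda]\le2e^{-\Lambda/2}$. So, except with probability $4N^{-3}$, all entries satisfy $2Nh_i^2\le\Lambda$.

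In that case a type (c) access can be simulated exactly. Read a uniformly random entry $h_i$, return $i$ with probability $\min(1,2Nh_i^2/\Lambda)$, and otherwise repeat. This takes $\Lambda$ reads on average.

Stop the whole simulation after $s'=\lceil20s\Lambda/\eta\rceil$ reads. The output law changes by at most $\eta/20+4N^{-3}$. We may now fix the random coins and assume that exactly $s'$ distinct entries are read. For large $N$ we have $s'\le\sqrt N/2$.

*Step 2: passing to a Gaussian vector.* After scaling by $\sqrt{2N}$, each answer has the form $\langle g,\sqrt Nu\rangle$. Here $g$ belongs to a set $\mathcal G$ of $2N$ unit vectors whose pairwise inner products are at most $N^{-1/2}$ in modulus. The Gram matrix $G$ of at most $s'$ of them satisfies $\|G-I\|\le1/2$.

Orthonormalize the queried vectors in order. By rotation invariance, the successive coordinates of $\sqrt Nu$ along the new directions have the law of its first $s'$ coordinates. The same is true of a standard Gaussian vector, and the transcript is the same function of these coordinates in both cases.

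By Diaconis and Freedman [22], the first $s'\le N-4$ coordinates of $\sqrt Nu$ are within variation distance $2(s'+3)/(N-s'-3)$ of independent standard Gaussians. We may therefore replace $\sqrt Nu$ by a standard Gaussian vector at a cost of $o(1)$.

*Step 3: passing to independent answers.* Let $\mathbb P$ be the resulting law of the answers $v_1,\dots,v_{s'}$, and let $g_1,\dots,g_{s'}$ be the queried vectors. Let $\mathbb Q$ be the law under which the answers are independent standard Gaussians. Define

$$
X=\max_{g\in\mathcal G,\ i\le s'}\Big|\sum_{l\le i,\ g_l\ne g}\langle g,g_l\rangle v_l\Big| .
$$

The coefficients are predictable and bounded by $N^{-1/2}$. Under $\mathbb Q$, each sum is thus sub-Gaussian with variance proxy $s'/N$. There are at most $N^2$ sums, so $\mathbb E_{\mathbb Q}X^2\le C(s'/N)\log N$.

Consider the $i$-th query. Let $G$ be the Gram matrix of the earlier queries, $v$ the vector of their answers, and $b=(\langle g_i,g_l\rangle)_{l<i}$. Under $\mathbb P$, the next answer is conditionally Gaussian with mean $\nu=b^TG^{-1}v$ and variance $1-\gamma$, where $\gamma=b^TG^{-1}b\le2s'/N$.

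Both $b^Tv$ and every entry of $(G-I)v$ are at most $X$ in modulus. Hence

$$
|\nu|=|b^Tv-b^TG^{-1}(G-I)v|\le X+2\sqrt{s'/N}\,\sqrt{s'}\,X\le2X .
$$

For $\gamma\le1/2$ we have $\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\nu,1-\gamma)\big)\le\nu^2+\gamma^2$. The chain rule gives

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\,s'^2\,\frac{\log N}N=O(\alpha^2/\eta^2).
$$

Choose $\alpha$ small and apply Pinsker's inequality. The three steps together change the output law by at most $\eta/2$. The output law under $\mathbb Q$ is the same for both signs, which proves the lemma. □

**Theorem 4.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $k\ge C_0$, $m>k$ and $C_0k\le1/\mu\le n$. Consider the consistent systems of these dimensions with $\max(\varrho_W,\varrho_H)\le1-\mu$. Suppose that on each of them an algorithm uses at most $T$ expected accesses and, with probability at least $0.99$, returns $y$ with*

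$$
\|Hy-Hy_{\rm opt}\|\le\epsilon_0\|Hy_{\rm opt}\| .
$$

*Then*

$$
T=\Omega\Big(k^2+\frac{\sqrt k}{\mu\log^{3/2}k}\Big).
$$

*If the algorithm reads a column of $H$ in full whenever it first makes an access of type (c) or (d) to that column, then $T=\Omega(k/\mu)$.*

**Proof.** *Step 1: the random instance.* Let $N$ be the largest power of two with $2N\le k$. Let $K_0$ be a large constant, and put

$$
n_0=\lfloor1/\mu\rfloor-k,\qquad q=K_0N/n_0 .
$$

For large $C_0$ we have $n_0\ge1/(2\mu)$ and $q\le1/2$.

Choose independent uniform unit vectors $u_1,\dots,u_{n_0}\in\mathbb R^N$. Independently, call each index $j$ *special* with probability $q$. Column $j$ of $H$ is $h^-(u_j)$ if $j$ is special and $h^+(u_j)$ otherwise, placed in the first $2N$ coordinates. Append the standard unit vectors of the other $k-2N$ coordinates, and then zero columns.

Let $W$ be $I_k$ followed by zero rows. Put $x_{\rm opt}=h^-(e_1)$, padded with zeros, and $c=Wx_{\rm opt}$. Only accesses of types (c) and (d) to the first $n_0$ columns of $H$ reveal anything about the random choices. Below, an access to a column means one of these.

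Let $U$ be the matrix of the special vectors $u_j$. For a small constant $\delta>0$, the following hold with probability $1-o(1)$ as $k\to\infty$, uniformly in $\mu$.

- (E1) There are at most $2K_0N$ special indices, $\|U\|\le K_0$, and $\sigma_{\min}(H)\ge1$.
- (E2) The vector $e_1$ has squared distance at least $1/2$ from the span of any $\delta N$ or fewer special vectors.
- (E3) Each special $u_j$ has squared distance at least $1/2$ from the span of any $\delta N$ or fewer rows of $I_N$ and $F$.

For (E1), Chernoff's bound shows that both kinds of index occur at least $K_0N/2$ times, and special ones at most $2K_0N$ times. By [23, Theorem 5.39], a matrix of $M$ independent uniform unit vectors in $\mathbb R^N$ has its singular values in $[\sqrt{M/N}-C,\sqrt{M/N}+C]$ with probability $1-e^{-\Omega(N)}$. This gives (E1) for large $K_0$.

For (E2) and (E3), a uniform unit vector has squared projection above $1/2$ on a fixed subspace of dimension at most $N/4$ with probability at most $e^{-N/30}$ [24, Lemma 2.2]. The same holds for a fixed vector and a uniformly random subspace. Each vector is tested against at most $(2eK_0/\delta)^{\delta N}$ subsets, so a union bound suffices for small $\delta$.

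Since $\|H\|_F^2\le1/\mu$, the instance belongs to the stated class under (E1). Stop the algorithm after $T'=1000T$ accesses, returning zero if necessary. For large $k$, it still has error at most $\epsilon_0$ with probability at least $0.98$ on the random instance. Taking the real part of $y$ does not increase the error, so assume that $y$ is real.

*Step 2: many special columns must be read extensively.* Let each type (c) access also reveal the sampled entry. Condition on the random coins, the transcript, the set of special indices and all other columns. This fixes $y$.

For special $j$, write $u_j=\bar u_j+r_j$, where $\bar u_j$ is the projection onto the span of the rows of $I_N$ and $F$ that correspond to revealed entries. The likelihood of the transcript depends only on revealed entries. The reflection $r_j\mapsto-r_j$ preserves these entries and the uniform measure on the sphere. So the conditional law of $(r_j)$ is invariant under independent sign changes, while $\bar u_j$ and $\|r_j\|$ are fixed.

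With sums over special $j$, put $\Phi=\sum y_jr_j$ and $\Upsilon=\sum y_j^2\|r_j\|^2$. Projecting onto the range of $h^-$ gives

$$
\|Hy-x_{\rm opt}\|\ge\Big\|\sum y_ju_j-e_1\Big\|=\|z+\Phi\|
$$

for a conditionally fixed vector $z$.

Averaging over signs gives $\mathbb E\|\Phi\|^2=\Upsilon$ and $\mathbb E\|\Phi\|^4\le3\Upsilon^2$. By the Paley–Zygmund inequality, $\|\Phi\|^2\ge\Upsilon/4$ with probability at least $3/16$. Also $\Phi$ is symmetric, and $\max_\pm\|z\pm\Phi\|\ge\|\Phi\|$. So the squared error is at least $\Upsilon/4$ with conditional probability at least $3/32$. It follows that

$$
\Pr[\Upsilon>4\epsilon_0^2]\le0.02\cdot\tfrac{32}3<0.22 .
$$

Thus, with probability at least $3/4$, properties (E1)–(E3) hold, the error is at most $\epsilon_0$, and $\Upsilon\le4\epsilon_0^2$. Work on this event.

Call a special column *heavy* if it receives more than $\delta N$ accesses. By (E3), the other special columns satisfy $\sum y_j^2\le8\epsilon_0^2$. By (E1), their contribution to $\sum y_ju_j$ has norm at most $3K_0\epsilon_0$. So $e_1$ lies within $(1+3K_0)\epsilon_0$ of the span of the heavy vectors.

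Take $\epsilon_0=1/(8K_0)$, which makes this distance at most $1/2$. By (E2), there are more than $\delta N$ heavy columns. In particular, $T'\ge\delta^2N^2=\Omega(k^2)$.

*Step 3: special columns are hard to recognize.* Apply Lemma 5 with $\eta=\delta/(4K_0)$. For large $k$ we have $1\le s\le\delta N$. Let $\mathcal A_j$ be the event that column $j$ receives more than $s$ accesses.

A procedure that generates all other columns itself can decide $\mathcal A_j$ with $s$ accesses to column $j$. Hence $\Pr[\mathcal A_j\mid j\text{ special}]\le\Pr[\mathcal A_j]+\eta$. Step 2 now gives

$$
\tfrac34\delta N\le q\sum_{j=1}^{n_0}\big(\Pr[\mathcal A_j]+\eta\big)\le\frac{qT'}s+\frac{\delta N}4 .
$$

Therefore $T'\ge\delta n_0s/(2K_0)$, which completes the first bound.

Finally, the event that column $j$ is accessed at all is independent of whether $j$ is special. By Step 2, the expected number of accessed columns is at least $3\delta N/(4q)=\Omega(1/\mu)$. An algorithm that reads whole columns accesses at most $T'/k+1$ of them. This gives the last claim. □

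Theorem 4 applies to any algorithm satisfying (1) or (5). From a zero start, either bound gives the required accuracy after $O(\mu^{-1}\log\mu^{-1})$ iterations, and (5) gives it after $O(1/\mu)$.

### 5.2. Time-Complexity Analysis

Algorithm 1 may spend order $k$ arithmetic operations per access, so its saving concerns data access only. A different filter lets Algorithm 2 save running time as well. Accesses, arithmetic operations, comparisons, square roots and random numbers have unit cost here.

**Theorem 5.** *Suppose that matrices of order $s$ can be multiplied in $O(s^\omega)$ operations, where $2<\omega<3$. Algorithm 2 can be implemented so that, with probability at least $0.9$, it satisfies (7), returns $y$ in sparse form, and takes time*

$$
\widetilde O\Big(\frac1\epsilon\Big(k^\omega+\frac{k^{(5\omega-7)/(4\omega-4)}}{\mu}\Big)\Big).
$$

*With $\omega=2.38$ [25] and $\epsilon=1$, a consistent system is solved exactly, with that probability, in time $\widetilde O(k^{2.38}+k^{0.89}/\mu)$.*

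**Proof.** We follow the proof of Theorem 3(ii). By (8), $\widetilde O(k/\epsilon)$ draws pass the filter in expectation. Process them in groups of $k$ to compute the exact values $\theta$ and the matrices $S_{r+1}$. Inversion and Cholesky factorization of positive definite matrices take $O(k^\omega)$ operations by block recursion [26]. All this costs $\widetilde O(k^\omega/\epsilon)$.

Put $D=k^{(3-\omega)/(4\omega-4)}$, so that

$$
D^2\le\sqrt k,\qquad(\sqrt k\,D^2)^{\omega-1}=k. \tag{9}
$$

It suffices to give a filter with expected time $\widetilde O(k/D)$ per draw, plus $\widetilde O(k^\omega)$ per round. The filter passes a draw when an estimate of $\theta=a^*Ma$ is at least $\xi/2$, where $M=M_r$.

*Case $\xi\le1/D$.* Factor $M=BB^*$. Once per round, form $GB^*$ for a standard complex Gaussian matrix $G$ with $p=O(\log(1/\eta))$ rows. Read $a$ in full. The estimate $\|GB^*a\|^2/p$ lies in $[\frac23\theta,\frac43\theta]$ with probability at least $1-\eta$. This takes $\widetilde O(k)$ time, and the case has probability $1/D$.

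*Case $\xi>1/D$.* Group these draws into bands $1/\Delta<\xi\le2/\Delta$, where $\Delta<2D$ is a power of two. A band has probability at most $1/\Delta$. It is enough to estimate $\theta$ within $1/(4\Delta)$.

Call an index $i$ *large* if $|a_i|^2>D^2/k$. There are at most $k/D^2$ large indices. Let $b$ be $a$ with its large entries replaced by zero. We estimate $\theta-b^*Mb$ and $b^*Mb$ separately.

For the first quantity, draw $i,i'$ independently by type (c) accesses. Put $Y=M_{ii'}/(a_i\overline{a_{i'}})$ if $i$ or $i'$ is large, and $Y=0$ otherwise. Then $\mathbb EY=\theta-b^*Mb$. The rows and columns of $M$ have norm at most one, so $\mathbb E|Y|^2\le2k/D^2$. An average of $\lceil Ck\Delta^2/D^2\rceil$ copies has variance at most $2/(C\Delta^2)$.

For the second quantity, put $s=\lceil C\sqrt k\,D\Delta\rceil=O(k)$. Choose independent lists $\mathcal I,\mathcal I'$, each of $s$ independent uniform indices. Let $u=\frac ks\sum_{i\in\mathcal I}b_ie_i$, and define $v$ from $\mathcal I'$ in the same way. Both have mean $b$ and covariance at most $\Gamma=\frac ks\operatorname{diag}(|b_i|^2)$. By (9),

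$$
\|\Gamma\|\le\frac{D^2}s\le\frac2{C\Delta^2},\qquad 
\operatorname{tr}(M\Gamma M\Gamma)\le\|\Gamma\|_F^2\le\frac{kD^2}{s^2}\le\frac1{C^2\Delta^2}.
$$

By (3) and Chebyshev's inequality, the real part of the sum of $u^*Mv$ and the averaged $Y$ has the required accuracy with probability at least $3/4$. Take the median of $O(\log(1/\eta))$ independent repetitions.

In each repetition, use the same lists $\mathcal I,\mathcal I'$ for all draws of the band in that round. This is allowed because filter errors are controlled by a union bound. The values $u^*Mv$ for $s$ draws then come from one product of $s\times s$ matrices and $O(s^2)$ further operations.

Apart from one incomplete group, which costs $O(k^\omega)$, the time per draw and repetition is

$$
O\Big(\frac{k\Delta^2}{D^2}+s^{\omega-1}\Big)=O\Big(k\Big(\frac\Delta D\Big)^2+k\Big(\frac\Delta D\Big)^{\omega-1}\Big)=O\Big(\frac{k\Delta}D\Big).
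$$

Multiply by the band probability and sum over the $O(\log k)$ bands. The expected time per draw is $\widetilde O(k/D)$, and $k/D=k^{(5\omega-7)/(4\omega-4)}$. □

### 5.3. Memory-Complexity Analysis

Started at $y_0=0$, Algorithm 1 stores two projectors, at most $k$ columns of $H$, and a few vectors of length $k$. Its working memory is $O(k^2)$ numbers, and its result has at most $k$ nonzero entries. The sampling tables take $O(k(m+n))$ numbers. The total memory therefore has the same order as in [1].

## 6. Conclusions

For consistent factorized systems, the convergence rate of interlaced Gauss–Seidel steps does not require whole sampled columns. Under length-squared access and in exact arithmetic, the worst-case number of accesses is $k^2+\sqrt k/\mu$ up to powers of $\log k$, for large $k$ and $Ck\le1/\mu\le n$.

The results have three limitations. They exclude the cost of building the sampling tables. The constants are not optimized, and no numerical experiments are reported. For inconsistent systems the cost is polynomial in $1/\epsilon$, so the linear convergence stated in Theorem 2 of [1] is not superseded at high accuracy.

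It remains open whether the exponent $0.89$ in the running time can be lowered to $1/2$, the value that Theorem 4 shows cannot be improved.
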